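# A Short Convergence Proof for a Trust-Region Multidimensional Filter Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence of the filter method of Wu, Cao, and Wang. If the mapping is continuously differentiable and the iterates are bounded, the method stops for every positive tolerance. With zero tolerance, the sum of the projected gradient norm and the smoothing parameter has lower limit zero. The proof consists of one elementary lemma and one argument by contradiction. It needs neither second derivatives nor a lower bound on the trust-region radius. An example shows that the lower limit cannot be replaced by a limit.

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

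$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Inequalities, minima, and absolute values of vectors are taken componentwise.

Filters originate with Fletcher and Leyffer [1]. The multidimensional filter is due to Gould, Leyffer, and Toint [2]. It was carried over to unconstrained minimization in [3], to simple bounds in [4], and to mixed complementarity problems in [5]. Wu, Cao, and Wang [6] combined it with a smoothed Fischer–Burmeister reformulation of (1). Their main result is that, for twice continuously differentiable $F$ and bounded iterates,

$$\liminf_{k\to\infty}\big(\|\bar g_{\mu_k}(x_k)\|+\mu_k\big)=0, \tag{2}$$

where $\bar g_\mu$ is a projected gradient and $\mu_k$ is the smoothing parameter.

The proof in [6], the only one we know for this algorithm, follows the pattern of [3, 4, 7]. Four lemmas, two of them quoted without proof, treat zero steps and bound the trust-region radius from below. Three theorems then deal with zero, unsuccessful, and successful steps. The last two require four cases, one of which is divided again. A lower bound on the radius also underlies the recent general treatment of trust-region methods without a filter in [8].

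This paper has two aims. The first is to prove (2) without that apparatus. We consider only the iterations that reduce $\mu_k$ and show that there are infinitely many. A single test step gives a model decrease that is linear in the radius. This replaces both the KKT analysis of the subproblem and the quoted Cauchy estimate, and it lets one recurrence cover accepted and rejected steps together. The second aim is to show that (2) is the right conclusion. Theorems 2 and 3 of [6] are printed with limits along the unsuccessful and successful iterations, although their proofs argue for (2) and the last section of [6] states (2). We show that, with the stopping tests switched off, both printed limits can fail.

The ingredients have well-known sources. The test step is a crude version of the Cauchy point [7]. The separation of filter entries comes from [2, 3], and we handle deleted entries as in [6]. Showing first that the radius tends to zero, and then contradicting this, is in the spirit of Powell [9] and is usual in derivative-free optimization [10]. Inequalities that couple the radius to the objective appear in Lyapunov analyses [11]. Our contribution is the reduction of the whole analysis to these few steps, together with the example.

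Section 2 describes the method, and Section 3 contains the proof. The example is in Section 4, and Section 5 concludes.

## 2. The Algorithm and Preliminaries

This section restates the method of [6].

### 2.1. Smoothed Model and Projected Gradient

For $\mu\ge0$, put

$$r_i=\sqrt{x_i^2+F_i(x)^2+\mu^2},\qquad \Phi_{\mu,i}(x)=r_i-x_i-F_i(x),\qquad f_\mu(x)=\tfrac12\|\Phi_\mu(x)\|^2 .$$

The solutions of (1) are the zeros of $f_0$. Let

$$g_\mu(x)=\nabla f_\mu(x),\qquad \bar g_\mu(x)=\min\{x,g_\mu(x)\}.$$

The equation $\bar g_\mu(x)=0$ is the KKT system for minimizing $f_\mu$ over $x\ge0$.

Where $r_i>0$, we have

$$\nabla\Phi_{\mu,i}=\Big(\frac{x_i}{r_i}-1\Big)e_i+\Big(\frac{F_i}{r_i}-1\Big)\nabla F_i,\qquad \|\nabla\Phi_{\mu,i}\|\le 2+2\|\nabla F_i\|. \tag{3}$$

Where $r_i=0$, the locally Lipschitz function $\Phi_{\mu,i}$ vanishes, so its square has zero gradient. Thus $g_\mu=\sum_i\Phi_{\mu,i}\nabla\Phi_{\mu,i}$, with the $i$th term read as zero when $r_i=0$. By (3), that term tends to zero as such a point is approached. Hence *$g_\mu(x)$ and $\bar g_\mu(x)$ are jointly continuous on $\mathbb R^n\times[0,\infty)$*. This is the familiar smoothness of the squared Fischer–Burmeister function; compare [12].

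### 2.2. Trust-Region Subproblem

The step $d_k$ solves

$$\min\ Q_k(d)=f_{\mu_k}(x_k)+g_{\mu_k}(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad x_k+d\ge0,\ \ \|d\|_\infty\le\Delta_k. \tag{4}$$

Here $B_k=\sum_i\nabla\Phi_{\mu_k,i}(x_k)\nabla\Phi_{\mu_k,i}(x_k)^T$, except that the previous matrix is kept after a zero step. We use the abbreviations

$$x_k^+=x_k+d_k,\qquad p_k=Q_k(0)-Q_k(d_k),\qquad v_k=\bar g_{\mu_k}(x_k),\qquad E_k=\|v_k\|+\mu_k .$$

### 2.3. The Multidimensional Filter

The filter $\mathcal F_k$ is a finite set of nonnegative vectors, and the trial point is represented by $u_k=|\bar g_{\mu_k}(x_k^+)|$. This point is *acceptable* if

$$\text{for each } w\in\mathcal F_k \text{ there is an } i \text{ with } u_{k,i}\le w_i-\gamma_g\|w\|. \tag{5}$$

To *insert* $u_k$ means to delete all entries $w\ge u_k$ and then add $u_k$.

### 2.4. The Filter Algorithm for NCPs

**Algorithm 1** ([6]). Choose $x_0\ge0$, $\mu_0>0$, $0<\Delta_0\le\Delta_{\max}$, $\varepsilon\ge0$, and constants

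$$\theta\in(0,1),\quad \gamma_g\in(0,1/\sqrt n),\quad 0<\gamma_1<\gamma_2<1<\gamma_3,\quad 0<\eta_1<\eta_2<1.$$

Let $\mathcal F_0=\{(10^5,\dots,10^5)^T\}$. For $k=0,1,\dots$, do the following.

*Step 1.* Stop if $E_k<\varepsilon$. Otherwise solve (4).

*Step 2.* If $d_k=0$, put $\mu_{k+1}=\theta\mu_k$, keep all other data, and begin the next iteration.

*Step 3.* Stop if $\|u_k\|+\mu_k<\varepsilon$. Otherwise put $\rho_k=\big(f_{\mu_k}(x_k)-f_{\mu_k}(x_k^+)\big)/p_k$.

*Step 4.* If $\rho_k\ge\eta_1$ or (5) holds, put $x_{k+1}=x_k^+$ and insert $u_k$. Otherwise keep the iterate and the filter.

*Step 5.* Choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\eta_1,\\ (\gamma_2\Delta_k,\Delta_k],&\eta_1\le\rho_k<\eta_2,\\ \{\min(\Delta_{\max},\gamma_3\Delta_k)\},&\rho_k\ge\eta_2.\end{cases} \tag{6}$$

Put $\mu_{k+1}=\theta\mu_k$ if $\|\bar g_{\mu_k}(x_{k+1})\|<10\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.

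If $p_k=0$ in Step 3, $\rho_k$ may be given any value. The choice $\varepsilon=0$ switches off the stopping tests.

## 3. Analysis for Global Convergence

We make two assumptions. The first is weaker than its counterpart in [6].

**A1.** $F$ is continuously differentiable.

**A2.** The iterates $x_k$ are bounded.

Since $\Delta_k\le\Delta_{\max}$, some closed ball $\Omega$ contains all iterates and trial points. By Section 2.1, $g_\mu(x)$ and $\bar g_\mu(x)$ are bounded and uniformly continuous on $\Omega\times[0,\mu_0]$. By (3), the matrices $B_k$ are bounded.

### 3.1. Model Decrease

**Lemma 1.** *Under A1 and A2, there is a constant $c>0$ such that $p_k\ge c\,\Delta_k\|v_k\|^2$ for all $k$.*

*Proof.* Let $M\ge1$ bound $\Delta_{\max}$ and all $\|B_k\|$ and $\|v_k\|$. Put $t=\Delta_k/M^2\le1/M$. The step $-tv_k$ is feasible for (4), because $tv_k\le tx_k\le x_k$ and $t\|v_k\|\le\Delta_k$.

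Each component of $v_k$ either equals the corresponding component of $g_{\mu_k}(x_k)$ or lies between zero and that component. Hence $g_{\mu_k}(x_k)^Tv_k\ge\|v_k\|^2$, and

$$p_k\ge Q_k(0)-Q_k(-tv_k)\ge\big(t-\tfrac12Mt^2\big)\|v_k\|^2\ge\frac{\Delta_k\|v_k\|^2}{2M^2}.\qquad\square$$

In particular, $d_k=0$ forces $v_k=0$. The iterations that reduce the smoothing parameter, whether in Step 2 or in Step 5, are therefore exactly those in

$$\mathcal R=\{k:\ \|\bar g_{\mu_k}(x_{k+1})\|<10\mu_k\}.$$

### 3.2. Convergence to Stationary Points

**Theorem 1.** *Assume A1 and A2. If Algorithm 1 does not stop, then $\mathcal R$ is infinite, $\mu_k\to0$, and*

$$\lim_{k\in\mathcal R}E_{k+1}=0 .$$

*Consequently, (2) holds when $\varepsilon=0$, and the algorithm stops after finitely many iterations when $\varepsilon>0$.*

*Proof.* Suppose that the run is infinite and $\mathcal R$ is finite. Then there are $K$ and $\mu>0$ such that

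$$\mu_k=\mu,\qquad \|v_k\|\ge\delta:=10\mu\qquad(k\ge K).$$

Write $f=f_\mu$ and $a=c\delta^2$. For $k\ge K$, Lemma 1 gives $p_k\ge a\Delta_k$, and so $d_k\neq0$.

Call $k\ge K$ a *filter iteration* if $\rho_k<\eta_1$ and (5) holds. Let $j<k$ be two such iterations. An entry is deleted only in favor of one below it, so $\mathcal F_k$ contains some $u_l\le u_j$ inserted at an iteration $l\ge j$. Since $\|u_l\|=\|v_{l+1}\|\ge\delta$, rule (5) gives $u_{k,i}\le u_{j,i}-\gamma_g\delta$ for some $i$. The vectors $u_k$ of the filter iterations are thus bounded and pairwise at least $\gamma_g\delta$ apart. Hence there are only finitely many filter iterations.

Every later iteration has either $f(x_k)-f(x_{k+1})\ge\eta_1a\Delta_k$ and $\Delta_{k+1}\le\gamma_3\Delta_k$, or $x_{k+1}=x_k$ and $\Delta_{k+1}\le\gamma_2\Delta_k$. The nonnegative sequence $f(x_k)$ therefore converges, and for large $k$,

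$$\Delta_{k+1}\le\gamma_2\Delta_k+\frac{\gamma_3}{\eta_1a}\big(f(x_k)-f(x_{k+1})\big). \tag{7}$$

The radii are bounded and $\gamma_2<1$, so taking upper limits in (7) yields $\Delta_k\to0$.

Now $\|d_k\|\le\sqrt n\,\Delta_k$, and $\nabla f$ is uniformly continuous on $\Omega$. By the mean value theorem,

$$|\rho_k-1|=\frac{\big|f(x_k+d_k)-f(x_k)-\nabla f(x_k)^Td_k-\frac12d_k^TB_kd_k\big|}{p_k}\le\frac{o(\Delta_k)}{a\Delta_k}\to0 .$$

Thus $\rho_k\ge\eta_2$ for large $k$. By (6), the positive sequence $\Delta_k$ is eventually nondecreasing, which contradicts $\Delta_k\to0$.

Hence $\mathcal R$ is infinite and $\mu_k\to0$. Along $\mathcal R$, the uniform continuity of $\bar g$ gives

$$E_{k+1}\le 11\mu_k+\|\bar g_{\mu_{k+1}}(x_{k+1})-\bar g_{\mu_k}(x_{k+1})\|\to0 .$$

This proves (2). If $\varepsilon>0$, it also shows that the test in Step 1 is eventually met, so the run cannot be infinite. $\square$

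The convergence proof is complete. We next read off what it says about the three index sets used in [6]:

$$\mathcal T=\{k:d_k=0\},\qquad \mathcal S=\{k:x_{k+1}\ne x_k\},\qquad \mathcal U=\{k:\rho_k<\eta_1\text{ and (5) fails}\}.$$

**Corollary 1.** *Assume A1 and A2, and let $\varepsilon=0$.*

1. *The iterates have an accumulation point that is a KKT point of $\min_{x\ge0}f_0(x)$.*
2. *If $\mathcal T$ is infinite, then $\lim_{k\in\mathcal T}E_k=0$.*
3. *If $\mathcal S$ is finite, then $E_k\to0$ along the whole sequence.*
4. *If $\mathcal S$ is infinite, then $\liminf_{k\in\mathcal S}E_k=0$.*

*Proof.* Since $\mu_k\to0$, uniform continuity gives $E_k-\|\bar g_0(x_k)\|\to0$. Hence $\liminf\|\bar g_0(x_k)\|=0$. Assertion 1 follows by compactness. Assertion 3 follows because $x_k$ is then eventually constant. Assertion 4 follows because $x_k=x_s$ for the first $s\ge k$ in $\mathcal S$. Finally, $E_k=\mu_k$ on $\mathcal T$, which gives assertion 2. $\square$

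**Remark 1.** For $\varepsilon>0$, Theorem 1 shows that $\mathcal T$, $\mathcal U$, and $\mathcal S$ are all finite, so it implies Theorems 1–3 of [6] as printed. For $\varepsilon=0$, assertion 2 is Theorem 1 of [6]. The proofs of Theorems 2 and 3 there seek a contradiction from the hypothesis that $E_k$ is eventually bounded away from zero; see (17) and (20) of [6]. Their conclusion is therefore (2). The proof of Theorem 2 also takes the iterates to be eventually constant, and in that situation assertion 3 gives the full limit. Section 4 shows that the full limits along $\mathcal U$ and $\mathcal S$ are false in general.

**Remark 2.** The optimality of $d_k$ is used only in Lemma 1, so any feasible step attaining a fixed fraction of the optimal model decrease will do. A starting point with negative components is also harmless as long as (4) remains feasible. Indeed, an unending sequence of rejections would make (4) infeasible, so an infinite run accepts some trial point. All later iterates are nonnegative, and the proof applies from there, since it uses no property of the initial filter.

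## 4. An Example

Cycling examples are known for trust-region methods that accept any decrease [13] and for the filter method of [3]. A modified filter method for which all limit points are critical is given in [14]. The following example is in the spirit of [3, 13], but is adapted to the model (4) and the changing smoothing parameter.

Take $\varepsilon=0$ and $\gamma_2=3/4$, together with these values from the experiments in [6]:

$$\gamma_g=10^{-3},\quad \gamma_1=\eta_1=\tfrac14,\quad \gamma_3=2,\quad \eta_2=0.95,\quad \theta=0.1,\quad \Delta_0=2,\quad \Delta_{\max}=10^3 .$$

**Proposition 1.** *There is an infinitely differentiable $F:\mathbb R\to\mathbb R$ with the following property. For these constants and every sufficiently small $\mu_0>0$, Algorithm 1 has a bounded run, with radii permitted by (6), in which $\mathcal U$ and $\mathcal S$ are infinite and*

$$\lim_{k\in\mathcal U}E_k=5,\qquad \limsup_{k\in\mathcal S}E_k\ge5 .$$

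*Proof.* By Hermite interpolation, choose a polynomial $q$ such that $s=e^q$ has the values and derivatives in Table 1. Put

$$F(x)=\frac12\Big(\frac{x^2}{s(x)}-s(x)\Big).$$

Then $r:=\sqrt{x^2+F^2}=\frac12(x^2/s+s)$ and $\Phi_0=s-x$. This gives the remaining columns.

**Table 1.** Data at the four trial points.

| $x$ | $s$ | $s'$ | $\Phi_0$ | $\Phi_0'$ | $\bar g_0$ |
|---|---|---|---|---|---|
| 1 | 9 | 0 | 8 | −1 | −8 |
| 2 | 10 | 1 | 8 | 0 | 0 |
| 3 | 10 | 0 | 7 | −1 | −7 |
| 5 | 10 | 2 | 5 | 1 | 5 |

We have $\Phi_\mu=\Phi_0+\sqrt{r^2+\mu^2}-r$, with $r(2)=5.2$ and $r'(2)=0.68$. Hence, for $\mu>0$,

$$\Phi_\mu'(2)=0.68\Big(\frac{5.2}{\sqrt{5.2^2+\mu^2}}-1\Big)<0,\qquad |\bar g_\mu(2)|=C\mu^2+O(\mu^4), \tag{8}$$

where $C>0$. At a point $x$, the model is $\frac12(\Phi_\mu(x)+\Phi_\mu'(x)d)^2$. As $\mu\downarrow0$, its unconstrained minimizer tends to $7$ at $x=3$, to $-5$ at $x=5$, and to $+\infty$ at $x=2$.

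Start from $x_0=3$. We check that the following four iterations repeat forever. All approximations are uniform over $0<\mu_k\le\mu_0$ and become exact as $\mu_0\downarrow0$.

(i) Let $(x_k,\Delta_k)=(3,2)$. The trial point is $5$. The actual and predicted decreases are both close to $12$, so $\rho_k\ge\eta_2$. The point is accepted, an entry close to $5$ is inserted, and the radius becomes $4$.

(ii) Let $(x_k,\Delta_k)=(5,4)$. The trial point is $1$, so $\rho_k<0$. Since $u_k$ is close to $8$, rule (5) fails against the entry just inserted. Thus $k\in\mathcal U$. Choose the new radius $3$, as (6) permits.

(iii) Let $(x_k,\Delta_k)=(5,3)$. The trial point is $2$, and again $\rho_k<0$. Each filter entry is $10^5$, is close to $5$ or $7$, or equals $|\bar g_{\mu'}(2)|$ for a parameter $\mu'\ge10\mu_k$ from an earlier round. By (8), each is at least $2u_k$, so (5) holds and $k\in\mathcal S$. Also $u_k<10\mu_k$, so $\mu_{k+1}=\mu_k/10$. Choose the new radius $1$, as (6) permits.

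(iv) Let $(x_k,\Delta_k)=(2,1)$. The trial point is $3$. The actual decrease is close to $15/2$, while $p_k$ is positive and close to zero. Hence $\rho_k\ge\eta_2$, an entry close to $7$ is inserted, and we return to the state $(3,2)$.

The set $\mathcal U$ consists of the iterations (ii), and the iterations (iii) lie in $\mathcal S$. Both have $x_k=5$. Since $\mu_k\to0$, we obtain $E_k\to|\bar g_0(5)|=5$ along both. $\square$

## 5. Conclusions

For continuously differentiable $F$ and bounded iterates, the global convergence of Algorithm 1 reduces to the fact that the smoothing parameter cannot remain constant. If it did, the filter could overrule the ratio test only finitely often. The radius would then tend to zero while being eventually nondecreasing. This yields finite termination for every positive tolerance and the lower limit (2) for zero tolerance. Proposition 1 shows that (2) cannot be strengthened to a limit, even for smooth $F$.
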